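# How Many Nodes Can Remain Undamped? Sharp Limits for Random Mass-Spring Networks with Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koerts, Bürger, van der Schaft and De Persis characterized output consensus in networks of damped and undamped nodes. They asked for purely topological conditions that help to place few dampers. We determine how far any such condition can go for scalar nodes on the random graph $G(n,p)$ with $p\le 1/2$ and $np\to\infty$. With high probability, the largest set that can be left undamped, while every component keeps a damper and reaches consensus for all masses and spring constants, has
$$(2+\sqrt3+o(1))\,\frac{\ln(np)}{-\ln(1-p)}$$
nodes. For $p=1/2$ we also find the exact constant when the parameters lie in a fixed interval $[1,K]$ with $K>1$. In particular, on almost all graphs any fixed tolerance forces dampers on all but $O(\log n)$ nodes.

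## I. Introduction

Networks of masses and springs are a basic model for synchronization in power grids and vehicle formations. If every node dissipates energy, passivity makes the velocities agree in the long run. If some nodes are undamped, an oscillation that leaves all dampers at rest may persist. Koerts, Bürger, van der Schaft and De Persis [1] gave an exact eigenvector test for this. Their test needs the parameter values. They therefore proposed to look for conditions on the topology alone, and to use these for placing a minimal number of dampers.

The same authors later showed that consensus for all parameter values is governed by *richly balanced colorings*, whose existence is NP-complete to decide [2]. They also showed that it suffices to damp a zero forcing set, a notion familiar from strong structural controllability [3]. This condition is necessary on trees, but not on all graphs. These results do not say how many dampers a typical network needs.

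For zero forcing, that number is known. Put $\ell=\ln(np)/(-\ln(1-p))$. Kalinowski, Kamčev and Sudakov [4, Theorem 1.3] proved that for $\ln^2 n/\sqrt n\le p\le 2/3$, a smallest zero forcing set of $G(n,p)$ omits $(2+\sqrt2+o(1))\ell$ nodes with high probability. To our knowledge this is the best available placement for random graphs. It sets no limit on other topological conditions.

We find that limit for scalar nodes. For $p\le1/2$ and $np\to\infty$, the optimal number of undamped nodes is $(2+\sqrt3+o(1))\ell$ with high probability. Zero forcing can thus be improved by about nine percent, and no further.

One might suspect that so few nodes can be spared only because extreme parameter values are allowed. For $p=1/2$ we show otherwise. If all masses and spring constants lie in $[1,K]$, with $K>1$ fixed, the optimal number is with high probability
$$\Big(2+\sqrt{2+(h_K-1)^2}+o(1)\Big)\log_2 n ,$$
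where $h_K$ is the explicit constant in (4).

The proof in [4] counts triangular patterns in the adjacency matrix, and Section III adapts that count. The main difficulty here is that a general stabilizing placement comes with no such pattern. We show that in a random graph it must nevertheless contain an approximate one, which ends in a core of known size. The core is stabilized by many dampers acting together.

Section II introduces the model and the problem. Section III collects the properties of random graphs that we need. Section IV treats arbitrary parameters, then bounded parameters, and ends with the main theorem.

## II. Preliminaries

Let $\mathcal G=(V,E)$ be an undirected graph with $n$ nodes, adjacency matrix $A$ and neighborhoods $N(v)$. We consider the model of [1] with scalar nodes,
$$M\ddot z=-R\dot z-Lz+f,\qquad y=\dot z. \tag{1}$$
Here $M$ is the diagonal matrix of masses $M_v>0$, and $f$ is a constant force. The Laplacian is $(Lx)_v=\sum_{u\in N(v)}W_{uv}(x_v-x_u)$, with weights $W_{uv}>0$. The diagonal matrix $R$ vanishes on the set $U$ of undamped nodes and is positive elsewhere. We identify $\mathbb R^U$ with the vectors on $V$ that vanish outside $U$.

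### A. Hidden modes

A *hidden mode* is a nonzero $x\in\mathbb R^U$ with $Lx=\mu Mx$ for some real $\mu$. By the main theorem of [1], a connected network with at least one damped node reaches output consensus from every initial state if and only if it has no hidden mode. For a general graph, the absence of hidden modes therefore means that every component contains a damper and reaches consensus.

**Definition.** *The set $U$ is* safe *if there is no hidden mode for any positive masses and weights. For $K>1$, it is* $K$-safe *if there is no hidden mode for any masses and weights in $[1,K]$. The largest sizes of such sets are $n_u(\mathcal G)$ and $n_u^K(\mathcal G)$.*

Both properties pass to subsets. Write $t^\pm=\max(\pm t,0)$ and $S_v^\pm=\sum_{u\in N(v)}x_u^\pm$. A node $v$ with $x_v=0$ *detects* $x$ if exactly one of $S_v^+,S_v^-$ is zero. It *$K$-detects* $x$ if $S_v^+>KS_v^-$ or $S_v^->KS_v^+$. Detection implies $K$-detection.

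A hidden mode satisfies $\sum_{u\in N(v)}W_{uv}x_u=0$ wherever $x_v=0$. Hence it is never detected, and it is never $K$-detected if the weights lie in $[1,K]$.

The following lemma is the coloring criterion of [2] for scalar nodes. We include a proof that works for prescribed masses.

**Lemma II.1.** *The set $U$ is safe if and only if every nonzero $x\in\mathbb R^U$ is detected by some node. If $U$ is not safe, then for every choice of masses some weights produce a hidden mode.*

*Proof.* Sufficiency was noted above. Let $x\ne0$ be undetected, with sign vector $\sigma$. A *domain* is a component of the subgraph induced by the positive nodes or by the negative nodes. If a domain is a component of $\mathcal G$, its indicator is a hidden mode. Assume that none is.

Consider an edge $uv$ with $\sigma_u\neq0$ and $\sigma_v\ne\sigma_u$. Put $g_{uv}=1$ if $\sigma_v\neq0$. Otherwise let $1/g_{uv}$ be the number of neighbors of $v$ with sign $\sigma_u$. Set $g_u=\sum_v g_{uv}$.

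On each domain $C$, with unweighted Laplacian $L_C$, solve $(M_C-tL_C)\xi=g$. Expansion in $M_C$-orthogonal eigenvectors shows that, as $t\to\infty$, the solution tends to the constant $\sum_C g_u/\sum_C M_u>0$. Fix $t$ so large that $\xi>0$ on all domains. Put $x'_u=\sigma_u\xi_u$ on the domains and $x'_u=0$ elsewhere.

Give weight $t$ to the edges inside domains, weight $g_{uv}/|x'_u-x'_v|$ to the edges considered above, and weight $1$ to the rest. On a domain,
$$(Lx')_u=\sigma_u(tL_C\xi+g)_u=M_ux'_u .$$
A node $v$ with $\sigma_v=0$ has neighbors of both signs or of neither, so $(Lx')_v=-\sum_u\sigma_ug_{uv}=0$. ∎

### B. Random graphs and constants

**Assumption.** From now on $\mathcal G=G(n,p)$, with $p\le1/2$ and $d:=np\to\infty$.

We write *whp* for "with probability tending to one". The scale $\ell$ satisfies
$$(1-p)^\ell=1/d,\qquad \tfrac12\ln d\le p\ell\le\ln d .$$
In particular, $\ell\to\infty$, $1/p=o(\ell)$ and $\ell=o(n)$. We fix a partition $V=V_1\cup V_2\cup V_3$ into parts of size at least $\lfloor n/3\rfloor$.

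For $h\ge1$ define
$$c(h)=2+\sqrt{2+(h-1)^2}. \tag{2}$$
Then $c(h)>h+1$. The function
$$\Delta(\kappa,h):=\int_1^{\kappa-h}(\kappa-t)\,dt-(\kappa-h)=\tfrac12\big[(\kappa-2)^2-2-(h-1)^2\big] \tag{3}$$
vanishes at $\kappa=c(h)$ and is positive for larger $\kappa$.

For $K>1$ define
$$\varphi_K=\min_{\theta\in\mathbb R}\frac{(1+e^\theta)(1+e^{-K\theta})}{4},\qquad h_K=\frac{-2}{\log_2\varphi_K}. \tag{4}$$
The minimized function is strictly convex, tends to infinity in both directions, and has negative slope at $0$. Its unique minimizer $\theta_K$ is therefore positive, and $1/2<\varphi_K<1$. Thus $h_K>2$, and $h_K$ is continuous in $K$.

**Problem.** *What are the asymptotic values of $n_u(\mathcal G)$ and $n_u^K(\mathcal G)$?*

## III. Graph characteristics

### A. Patterns that do not occur

The first lemma says that each freely chosen node can pay for about $\ell$ missing edges.

**Lemma III.1.** *Fix $C_0,T,\eta>0$. Whp the following holds. Let $J,F\subseteq V$ have at most $C_0\ell$ nodes each. For $v\in F$ let $B_v\subseteq J\setminus(N(v)\cup\{v\})$, such that $u\in B_v$ and $v\in B_u$ never both hold. Suppose that either*

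*(a) the sets $B_v$ take at most $T$ values, or*

*(b) $p=1/2$, and each $B_v$ is obtained by deleting at most $\ell^{3/4}$ nodes from a member of one chain of subsets of $J$.*

*Then $\sum_{v\in F}|B_v|\le\ell(|J|+|F|)+\eta\ell^2$.*

*Proof.* We have $\binom nk\le d^kp^{-k}/k!\le d^ke^{1/p}$. So there are at most $d^{|J|+|F|+o(\ell)}$ choices of $J,F$ with given sizes.

The number of families $(B_v)$ is at most $2^{T|J|}T^{|F|}$ in case (a), and at most $|J|!\,(|J|+1)^{(1+\ell^{3/4})|F|}$ in case (b). Both bounds are $d^{o(\ell)}$, the second because $d=2^\ell$ when $p=1/2$.

A family prescribes $\sum|B_v|$ distinct non-edges. If it violates the inequality, it occurs with probability at most $d^{-|J|-|F|-\eta\ell}$. A union bound completes the proof. ∎

Next we exclude long, approximately triangular patterns. The device of discarding the first $\ell$ columns is taken from [4].

**Lemma III.2.** *Fix $h\ge1$ and $\kappa>c(h)$, and put $k=\lceil\kappa\ell\rceil$. There is $\gamma\in(0,1)$ such that, for every fixed $T$, whp there is no configuration consisting of*

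- *a set $U$ of $k$ nodes, and distinct nodes $v_1,\dots,v_s\in V$ with $s\ge k-(h+\gamma)\ell$;*
- *sets $U\supseteq I_1\supseteq\dots\supseteq I_s$ with $v_i\notin I_i$ and $|I_i|\ge k-i-\gamma\ell$;*
- *sets $B_i\subseteq I_i\setminus N(v_i)$ with $|I_i\setminus B_i|\le\gamma\ell$ for all but at most $\gamma k$ indices,*

*in which either (a) the $B_i$ take at most $T$ values, or (b) $p=1/2$ and $|I_i\setminus B_i|\le\ell^{3/4}$ for all $i$.*

*Proof.* We may assume $s=\lceil k-(h+\gamma)\ell\rceil$. Order $U$ so that every $I_i$ is a final segment, and let $J$ consist of the last $k-\lceil\ell\rceil$ nodes. For $i<j$ we have $v_i\notin B_j$. So Lemma III.1, with $\eta=\gamma$, applies to the sets $B_i\cap J$ and gives
$$\ell^{-2}\sum_i|B_i\cap J|\le(\kappa-1)+(\kappa-h)+O(\gamma).$$
For all but $\gamma k$ indices we have $|B_i\cap J|\ge k-\max(i,\ell)-2\gamma\ell-1$. Hence
$$\ell^{-2}\sum_i|B_i\cap J|\ge(\kappa-1)+\int_1^{\kappa-h}(\kappa-t)\,dt-O(\gamma).$$
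The implied constants depend only on $\kappa$. For small $\gamma$ these bounds contradict $\Delta(\kappa,h)>0$. ∎

### B. Patterns that do occur

**Definition.** *A* staircase *of length $j$ with* core *$C\subseteq V_2$ consists of distinct nodes $u_1,\dots,u_j\in V_2\setminus C$ and distinct nodes $v_1,\dots,v_j\in V_1$, such that $u_i$ is the unique neighbor of $v_i$ in $C\cup\{u_i,\dots,u_j\}$.*

To find staircases we use a second moment computation, as in [4], and amplify it by concentration, following Frieze [5].

**Lemma III.3.** *Fix $h\ge1$ and $\eta\in(0,1)$. Put $\lambda=(1-\eta)\ell$, $m=\lfloor h\lambda\rfloor$ and $s=\lfloor(c(h)-h)\lambda\rfloor$. Whp there is a staircase of length at least $(1-\eta)s$ with a core of size $m$.*

*Proof.* Write $c=c(h)$. Consider the labelled pattern of length $s$, which has $k=2s+m$ vertices. Call the $v_i$ rows and the other vertices columns.

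Row $i$ has at most $c\lambda-i$ prescribed non-neighbors. So the number of prescribed non-edges between any $a$ rows and any $b$ columns is at most
$$\int_0^a\min(b,c\lambda-t)\,dt\le\lambda(a+b). \tag{5}$$
To see the inequality, note that the range $t\le\lambda$ contributes at most $\lambda b$. If $a>\lambda$, the rest contributes at most $\lambda^2\int_1^{a/\lambda}(c-t)\,dt$. This is at most $\lambda a$, because $\alpha\mapsto\int_1^\alpha(c-t)\,dt-\alpha$ is nondecreasing on $[1,c-h]$ and vanishes at $c-h$ by (3).

Let $X$ count the injective placements of the rows in $V_1$ and the columns in $V_2$ that form a staircase. Take two independent uniform placements. Suppose that they share $j$ prescribed edges and $i$ further nodes. The prescribed edges form a matching, so the placements share $i+2j$ nodes. By (5),
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\mathbb E\big[d^{(1-\eta)(i+2j)}p^{-j}\big].$$
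The overlap is described by a partial bijection of the pattern. For given $i,j$ there are at most $k^{2i}k^{2j}/(i!\,j!)$ of these, and each has probability at most $(4/n)^{i+2j}$. Summing over $i$ and $j$ gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\exp\big(4k^2p\,d^{-\eta}+16k^2p\,d^{-2\eta}\big)=e^{o(\ell)},$$
since $k^2p=O(\ell\ln d)$. By Cauchy–Schwarz, $\mathbb P(X>0)\ge e^{-o(\ell)}$.

Let $Y$ be the greatest length of a staircase with a core of size $m$. It is a function of the independent sets $N(v)\cap V_2$, $v\in V_1$. Changing one of them changes $Y$ by at most one, because deleting a pair $(u_i,v_i)$ leaves a staircase. The event $Y\ge j$ is certified by $j$ of these sets. For such a variable, Talagrand's inequality [6, Theorem 7.7.1] states that
$$\mathbb P(Y\le s-t\sqrt s)\,\mathbb P(Y\ge s)\le e^{-t^2/4}.$$
With $t=\eta\sqrt s$ we get $\mathbb P(Y\le(1-\eta)s)\le e^{-\eta^2s/4+o(\ell)}\to0$. ∎

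## IV. Safe sets of undamped nodes

### A. Arbitrary parameters

We first show that a core of almost $2\ell$ nodes needs no triangular structure.

**Lemma IV.1.** *Fix $\eta\in(0,1)$ and a set $C\subseteq V_2$ with $|C|\le2(1-\eta)\ell$. Whp there is $C'\subseteq C$ with $|C\setminus C'|\le\eta\ell$ such that every nonzero $x\in\mathbb R^{C'}$ is detected by a node of $V_3$.*

*Proof.* Detection depends only on signs. Let $\sigma\in\{0,\pm1\}^C$ have at least $\eta\ell$ nonzero entries. Its smaller sign class has at most $(1-\eta)\ell$ nodes, and its larger class has at least $\eta\ell/2$. The nodes of $V_3$ therefore detect $\sigma$ independently, each with probability at least $d^{\eta-1}(1-d^{-\eta/2})$. Some such $\sigma$ escapes detection with probability at most $3^{2\ell}\exp(-nd^{\eta-1}/8)$. This tends to zero, since $nd^{\eta-1}\ge\ell d^\eta/\ln d$.

Now use the usual composition of sign vectors: $\sigma\circ\sigma'$ equals $\sigma$ where $\sigma\ne0$, and $\sigma'$ elsewhere. If $V_3$ detects neither vector, it does not detect their composition. Indeed, a node adjacent to the support of $\sigma$ sees both signs there, and any other node sees only $\sigma'$.

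So the union of the supports of all sign vectors undetected by $V_3$ is itself such a support. It has fewer than $\eta\ell$ nodes. Let $C'$ be its complement in $C$. ∎

For the converse we extract a pattern from a safe set $U$. For $F\subseteq V$ put
$$X_F=\{x\in\mathbb R^U:(Ax)_v=0\text{ for all }v\in F\}.$$
A *state* is a pair $(F,I)$ with $I\subseteq U\setminus F$, such that the restriction map $X_F\to\mathbb R^I$ is bijective. The pair $(\emptyset,U)$ is a state.

Given a state with $I\neq\emptyset$ and a vector $\sigma\in\{\pm1\}^I$, we make a *step* as follows. Extend $\sigma$ to $x\in X_F$. By Lemma II.1, some node $v$ detects $x$. Then $v\notin I$ since $x_v=0$, and $v\notin F$ since $(Ax)_v\ne0$. As a linear form on $X_F\cong\mathbb R^I$, the map $x\mapsto(Ax)_v$ has a nonzero coefficient at some $u\in I$. Hence $(F\cup\{v\},I\setminus\{u\})$ is a state.

The new node $v$ has no neighbor in one of the two sign classes of $\sigma$. This accounts for only half of $I$. Comparing many sign vectors yields almost all of $I$.

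**Lemma IV.2.** *Fix $\gamma\in(0,1)$. There are constants $\delta>0$ and $T$ such that whp the following holds for every safe $U$ with $|U|\le4\ell$ and every state $(F,I)$ with $|I|\ge(2+\gamma)\ell$. Some sequence of $b=\lceil\delta\ell\rceil$ steps leads to a state $(F',I')$ in which all but at most $\gamma b$ nodes $v\in F'\setminus F$ have a set*
$$B_v\subseteq I'\setminus N(v)\quad\text{with}\quad|B_v|\ge|I|-\gamma\ell .$$
*These sets take at most $3^T$ values.*

*Proof.* Choose an integer $t$ with $2^{-t}\le\gamma/8$. Put $\delta=\gamma/(8t)$ and $T=\lceil30t/(\gamma^2\delta)\rceil$. Split $I$ into cells indexed by $\{\pm1\}^T$, with sizes differing by at most one. Let $\sigma^j_u$ be the $j$th coordinate of the index of the cell containing $u$.

For each $j\le T$, start from $(F,I)$ and make $b$ steps, always using the restriction of $\sigma^j$. Let $F_j$ be the set added to $F$ in this run, and $Q_j$ the set removed from $I$. Every $v\in F_j$ has no neighbor in one of the two sets
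$$H_j^\pm=\{u\in I\setminus Q_j:\sigma^j_u=\pm1\}.$$
Both have size at least $|I|/2-b-2^T\ge(1+\gamma/4)\ell$.

Suppose that $\bigcup_jF_j$ contains $q=\lceil21\ell/\gamma\rceil$ nodes outside $U$. Lemma III.1(a), with $J=I$ and $\eta=1$, gives
$$q(1+\gamma/4)\ell\le\ell(4\ell+q)+\ell^2 .$$
This means $q\le20\ell/\gamma$, a contradiction. Hence $|\bigcup_jF_j|\le30\ell/\gamma$, a bound that does not depend on $T$.

Call a node *rare* if it lies in fewer than $t$ of the sets $F_j$. By averaging, some $F_j$ contains at most $30t\ell/(\gamma T)\le\gamma b$ rare nodes. We use this run, so $I'=I\setminus Q_j$.

Let $v\in F_j$ not be rare. Choose $t$ runs $i$ with $v\in F_i$, including run $j$. For each, choose a set $H_i^\pm$ that contains no neighbor of $v$. Let $B_v$ be the union of the chosen sets, with $Q_j$ removed. There are at most $3^T$ sets of this form.

A node of $I\setminus B_v$ either has the opposite sign in all $t$ runs or lies in one of their sets $Q_i$. Therefore
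$$|I\setminus B_v|\le2^{-t}|I|+2^T+tb\le\gamma\ell .\qquad∎$$

**Proposition IV.3.** *For fixed $\kappa>2+\sqrt3$, whp no set of $k=\lceil\kappa\ell\rceil$ nodes is safe.*

*Proof.* We may assume $\kappa<4$. Note that $c(2)=2+\sqrt3$, and take $\gamma$ from Lemma III.2 with $h=2$.

Suppose that $U$ is safe and $|U|=k$. Starting from $(\emptyset,U)$, apply Lemma IV.2 until $|I|<(2+\gamma)\ell$. This takes at most $4/\delta$ applications. The total number $s$ of steps satisfies $k-(2+\gamma)\ell<s\le k$.

Let $v_i$ be the node added in step $i$, and let $I_i$ be the set remaining after that step. Then $v_i\notin I_i$ and $|I_i|=k-i$. Put $B_i=B_{v_i}$ where this is defined, and $B_i=\emptyset$ for the other indices, of which there are at most $\gamma k$. The $B_i$ take at most $1+4\cdot3^T/\delta$ values. This configuration is excluded by Lemma III.2(a). ∎

### B. Bounded parameters

In this subsection $p=1/2$, so that $n=2^{\ell+1}$. Let
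$$D(a)=a\ln(2a)+(1-a)\ln(2-2a).$$
The next lemma will show that vectors with equally many positive and negative entries are the hardest to $K$-detect.

**Lemma IV.4.** *For $K>1$ and $\alpha\in[0,1]$ there are $a,a'\in[1/2,1)$ and $b,b'\in(0,1/2]$ with $aa'=K^2bb'$ and*
$$\alpha D(a)+(1-\alpha)D(b)\le\frac{\ln2}{h_K},\qquad \alpha D(b')+(1-\alpha)D(a')\le\frac{\ln2}{h_K}.$$

*Proof.* Put $\theta=\theta_K$, $p_+=1/(1+e^{-\theta})$ and $p_-=1/(1+e^{K\theta})$. Stationarity in (4) gives $p_+=Kp_-$. Hence
$$D(p_+)+D(p_-)=\theta(p_+-Kp_-)-\ln\varphi_K=2\ln2/h_K .$$
Also $p_+<2/3$, since otherwise $\theta\ge\ln2$ and $Kp_-\le K/(1+2^K)<2/3$.

Let $g(t)=D(e^t/2)$. We claim that $1/g$ is convex on $(-\infty,0)$ and on $(0,\ln(16/9)]$. With $r=e^t/2$ and $\Lambda=\ln(r/(1-r))$,
$$g'=r\Lambda,\qquad g''=r\Big(\Lambda+\frac1{1-r}\Big),\qquad g\le\frac{\Lambda^2}{8}.$$
The last bound follows from $dD/d\Lambda=\Lambda r(1-r)$. The convexity condition $gg''\le2(g')^2$ thus follows from $\Lambda+1/(1-r)\le16r$, which we check in three ranges.

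- For $r\le1/8$, the left side is negative.
- For $1/8\le r\le1/2$, the left side is at most $2$.
- For $1/2\le r\le8/9$, we have $\Lambda<3$, and the concave function $16r-1/(1-r)$ exceeds $5$ at both endpoints.

Let $q\in\{p_+,p_-\}$ and $t_0=\ln(2q)$. We look for $t,t'$ between $0$ and $2t_0$ with $t+t'=2t_0$, such that $\alpha g(t)$ and $(1-\alpha)g(t')$ are both at most $D(q)/2$.

If $\alpha=1$ take $t=0$, and if $\alpha=0$ take $t'=0$. Otherwise the intermediate value theorem gives interior points with $\alpha g(t)=(1-\alpha)g(t')=:w$. By convexity,
$$\frac1w=\frac1{g(t)}+\frac1{g(t')}\ge\frac2{D(q)} .$$
The numbers $e^t/2$ and $e^{t'}/2$ have product $q^2$. Take them as $(a,a')$ for $q=p_+$, and as $(b',b)$ for $q=p_-$. ∎

**Lemma IV.5.** *Fix $K>1$, $\eta\in(0,1)$ and a nonempty set $C\subseteq V_2$ with $|C|\le(1-\eta)h_K\ell$. Whp every nonzero $x\in\mathbb R^C$ is $K$-detected by a node of $V_3$.*

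*Proof.* Choose a constant $K_1>K$ with $(1-\eta)h_K\le(1-\eta/2)h_{K_1}$. For $C^+\subseteq C$, take $a,a',b,b'$ from Lemma IV.4 with $K_1$ and $\alpha=|C^+|/|C|$.

Let $\nu$ be the law of a random set $S\subseteq C$ that contains nodes independently, with probability $a$ on $C^+$ and $b$ elsewhere. Define $\nu'$ likewise, with $b'$ on $C^+$ and $a'$ elsewhere.

Under $\nu$, the variable $\ln(2^{|C|}\nu(S))$ has mean at most $(1-\eta/2)\ln n$ and variance $O(\ell)$. Let $\rho(S)=2^{|C|}\nu(S)$ if this is at most $n^{1-\eta/4}$, and let $\rho(S)=0$ otherwise. For uniformly distributed $S$, Chebyshev's inequality under $\nu$ gives
$$\mathbb E[\rho(S)\mathbf 1_{u\in S}]=\nu(u\in S)+O(1/\ell).$$
The sets $N(v)\cap C$, $v\in V_3$, are independent and uniform. By Bernstein's inequality,
$$\frac1{|V_3|}\sum_{v\in V_3}\rho(N(v)\cap C)\,A_{vu}=\nu(u\in S)+O(1/\ell) \tag{6}$$
except with probability $\exp(-\Omega(n^{\eta/4}/\ell^2))$. There are $n^{O(1)}$ pairs $(C^+,u)$. So whp (6) and its analogue for $\nu'$ hold for all of them.

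Suppose that $\|x\|_1=1$ and that no node of $V_3$ $K$-detects $x$. Put $C^+=\{u:x_u>0\}$ and $X^\pm=\sum_ux_u^\pm$. Average the inequalities $S_v^+\le KS_v^-$ with the weights in (6). Average $S_v^-\le KS_v^+$ with the weights for $\nu'$. This gives
$$aX^+\le KbX^-+o(1),\qquad a'X^-\le Kb'X^++o(1).$$
Hence $(aa'-K^2bb')X^\pm\le o(1)$. But $aa'-K^2bb'\ge(1-K^2/K_1^2)/4$ and $X^++X^-=1$, a contradiction. ∎

For the converse, signs are no longer enough. We need vectors in $X_F$ with many entries of nearly the same modulus. We obtain them by projecting a Gaussian vector onto a section of the cube, an idea of Rothvoss [7]. The number of extreme entries is computed by Gaussian integration by parts, as in [8].

We also use Gaussian concentration [9, Theorem 5.6]: a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\Lambda^2)}$.

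For $S\subseteq U$ put $\Phi_S(x)=\sum_{u\in S}(Kx_u^--x_u^+)$. We say that $x$ *$K$-balances* $S$ if $\Phi_S(x)\ge1$ and $\Phi_S(-x)\ge1$. For $\tau>0$ and a subspace $X\subseteq\mathbb R^U$ with orthogonal projector $P$, put
$$I(X)=\{u\in U:P_{uu}\ge\tau\}.$$

**Lemma IV.6.** *Fix $K>1$ and $\kappa,\gamma,\tau>0$. Whp the following holds for all $U,F\subseteq V$ with $|U|=k=\lceil\kappa\ell\rceil$ and $\dim X_F\ge(h_K+\gamma)\ell$. There is $x\in X_F$ such that*

*(i) $\|x\|_\infty\le\ell$, and $|x_u|\ge n^{-1/2}$ for all $u\in I(X_F)$;*

*(ii) $x$ $K$-balances $N(v)\cap U$ for every $v\in V$ with more than $\ell^{3/4}$ neighbors in $I(X_F)$.*

*Proof.* Each $X_F$ is the solution space of at most $k$ homogeneous equations with coefficients $0$ and $1$. There are at most $n^k2^{k^2}=e^{O(\ell^2)}$ pairs $(U,X)$ of this kind. Fix one with $\dim X\ge(h_K+\gamma)\ell$, before drawing the graph. It suffices to show that the assertion fails for it with probability $e^{-\omega(\ell^2)}$. All estimates below are uniform in $(U,X)$.

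Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^U$. Let $\Pi$ be the nearest-point map onto $X\cap[-1,1]^U$. Put
$$\xi=\Pi(\beta g),\qquad x=\xi+\varepsilon Pg',$$
where $\beta=4\kappa/\gamma$ and $\varepsilon>0$ is a small constant chosen below. Both $\xi$ and $x$ lie in $X$, have symmetric laws, and are $O(1)$-Lipschitz functions of $(g,g')$.

*Step 1: $\xi$ has large $1$-norm.* The map $\Pi$ is piecewise affine. Almost everywhere, its derivative is the orthogonal projector onto the directions of the smallest face containing the image point. The smallest face containing $\xi$ has dimension at least
$$\dim X-\#\{u:|\xi_u|=1\}\ge\dim X-\|\xi\|_1 .$$
Integration by parts gives
$$\beta\,\mathbb E\operatorname{tr}\Pi'(\beta g)=\mathbb E\langle g,\xi\rangle\le\mathbb E\|g\|_1\le k .$$
Therefore $\mathbb E\|\xi\|_1\ge\dim X-k/\beta\ge(h_K+\gamma/2)\ell$.

*Step 2: a fixed set.* Call $S\subseteq U$ *large* if $|S\cap I(X)|>\ell^{3/4}$. For $u\in I(X)$, Jensen's inequality gives $\mathbb E|x_u|\ge\varepsilon\,\mathbb E|(Pg')_u|\ge\varepsilon\sqrt{2\tau/\pi}$. So for large $S$,
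$$\mathbb E\Phi_S(\pm x)=\frac{K-1}2\sum_{u\in S}\mathbb E|x_u|=\Omega(\ell^{3/4}).$$
The function $\Phi_S(\pm x)$ is $O(\sqrt\ell)$-Lipschitz in $(g,g')$. Hence $x$ fails to $K$-balance a given large set with probability at most $q_*=e^{-c_0\sqrt\ell}$, for a constant $c_0>0$.

*Step 3: a uniform set.* Put $\theta=\theta_K$ and
$$\psi(t)=\ln\frac{1+e^{\theta(t^+-Kt^-)}}2,\qquad\Psi(x)=\sum_{u\in U}\psi(x_u).$$
For fixed $x$ and uniform $S\subseteq U$, Markov's inequality applied to $e^{-\theta\Phi_S(x)}$ gives
$$\mathbb P_S(\Phi_S(x)<1)\le e^{\theta+\Psi(x)}. \tag{7}$$
On $[0,1]$ the function $\psi(t)+\psi(-t)$ is convex, with endpoint values $0$ and $\ln\varphi_K$. It is thus at most $t\ln\varphi_K$. With $\zeta=\gamma/(6h_K)$, symmetry and Step 1 give
$$\mathbb E\Psi(\xi)\le\tfrac12\ln\varphi_K\cdot\mathbb E\|\xi\|_1\le-(1+3\zeta)\ell\ln2 .$$
Since $\psi$ is $K\theta$-Lipschitz, replacing $\xi$ by $x$ changes this mean by at most $K\theta\varepsilon k$. Choose $\varepsilon$ so that this is at most $\zeta\ell\ln2$.

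Let $\mathcal E$ be the event that (i) holds and that both $\Psi(x)$ and $\Psi(-x)$ are at most $-(1+\zeta)\ell\ln2$. Then $\mathbb P(\mathcal E)=1-o(1)$. For $\Psi$ and $\|x\|_\infty$ this follows from Gaussian concentration. The lower bounds in (i) follow because $x_u$ has density at most $1/(\varepsilon\sqrt\tau)$ for $u\in I(X)$.

*Step 4: the graph.* For large $S$, let $q(S)$ be the probability that $\mathcal E$ holds and $x$ does not $K$-balance $S$. Put $q(S)=0$ for all other $S$. Then $0\le q\le q_*$. By (7), the mean of $q$ over uniform $S$ is at most $2e^\theta2^{-(1+\zeta)\ell}=o(1/n)$.

Now draw the graph and put $Z=\sum_{v\notin U}q(N(v)\cap U)$. The terms are independent and $\mathbb EZ=o(1)$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{Z/q_*}\le e^{2\mathbb EZ/q_*}$. Therefore
$$\mathbb P(Z\ge1/2)\le e^{-1/(4q_*)}=e^{-\omega(\ell^2)} .$$
If $Z<1/2$, then $x$ satisfies (i) and (ii) with probability at least $\mathbb P(\mathcal E)-Z-kq_*>0$. Here $kq_*$ accounts for the nodes of $U$. ∎

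Vectors that balance all relevant neighborhoods are hidden modes for admissible parameters.

**Lemma IV.7.** *Fix $1<K'<K$ and $\kappa>0$. Whp the following holds for every $U$ with $|U|=\lceil\kappa\ell\rceil$. Let $x\in\mathbb R^U$ satisfy $\|x\|_\infty\le\ell$, and let $U_*=\{u:|x_u|\ge n^{-1/2}\}$ be nonempty. Suppose that for every $v\in V\setminus U_*$, either $(Ax)_v=0$ or $x$ $K'$-balances $N(v)\cap U$. Then $U$ is not $K$-safe.*

*Proof.* Whp all degrees are $(1+o(1))n/2$. Start with all weights equal to $1$.

Let $v\notin U_*$ satisfy $(Ax)_v\ne0$. Raise to $K'$ the weights of the edges from $v$ to its positive neighbors in $U_*$. Then $\sum_{u\in N(v)}W_{uv}x_u\ge1-K'|U|n^{-1/2}>0$. Raising those to its negative neighbors in $U_*$ instead makes the sum negative. So some weights in $[1,K']$ on the edges from $v$ to $U_*$ make it zero. Different nodes $v$ use disjoint sets of edges, so we can do this for all of them at once.

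Let $w_v$ be the resulting weighted degree. For $v\notin U_*$ we have $(Lx)_v=w_vx_v$. For $v\in U_*$ we have $(Lx)_v/x_v=w_v+O(\ell^2\sqrt n)$. Hence $(Lx)_v=\mu_vx_v$ for all $v$, with
$$(1-o(1))n/2\le\mu_v\le(K'+o(1))n/2 .$$
Put $\mu=\min_v\mu_v$ and $M_v=\mu_v/\mu$. Then $M_v\in[1,K]$, and $x$ is a hidden mode. ∎

**Proposition IV.8.** *For $p=1/2$ and fixed $K>1$ and $\kappa>c(h_K)$, whp no set of $k=\lceil\kappa\ell\rceil$ nodes is $K$-safe.*

*Proof.* Choose $K'\in(1,K)$ with $\kappa>c(h)$, where $h=h_{K'}$. Take $\gamma$ from Lemma III.2 and put $\tau=\gamma/(2\kappa)$. Suppose that $U$ is $K$-safe and $|U|=k$.

Assume that $F=\{v_1,\dots,v_{i-1}\}$ has been chosen, with $i-1\le k-(h+\gamma)\ell$. Then $\dim X_F\ge k-i+1\ge(h+\gamma)\ell$. Put $I_i=I(X_F)$. The projector onto $X_F$ has trace $\dim X_F$ and diagonal entries at most $1$. Hence
$$|I_i|\ge\dim X_F-\tau k\ge k-i+1-\gamma\ell>0 .$$

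Take $x\in X_F$ from Lemma IV.6, applied with $K'$. Since $U$ is $K$-safe, Lemma IV.7 yields a node $v_i$ with $|x_{v_i}|<n^{-1/2}$ and $(Ax)_{v_i}\ne0$, such that $x$ does not $K'$-balance $N(v_i)\cap U$. These three properties imply, in turn, that $v_i\notin I_i$, that $v_i\notin F$, and that $v_i$ has at most $\ell^{3/4}$ neighbors in $I_i$.

This produces $s\ge k-(h+\gamma)\ell$ distinct nodes. The sets $I_i$ are nested, because the diagonal of the projector can only decrease on passing to a subspace. With $B_i=I_i\setminus N(v_i)$, the configuration is excluded by Lemma III.2(b). ∎

### C. The number of undamped nodes

The two sides now combine into the answer to our problem.

**Theorem IV.9.** *Consider the scalar network (1) on $\mathcal G=G(n,p)$.*

*(i) If $p\le1/2$ and $np\to\infty$, then whp*
$$n_u(\mathcal G)=\big(2+\sqrt3+o(1)\big)\,\frac{\ln(np)}{-\ln(1-p)} .$$
*The same value holds if the masses are prescribed and only the weights are unknown.*

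*(ii) If $p=1/2$ and $K>1$ is fixed, then whp*
$$n_u^K(\mathcal G)=\Big(2+\sqrt{2+(h_K-1)^2}+o(1)\Big)\log_2n .$$

*Proof.* The upper bounds are Propositions IV.3 and IV.8.

For the lower bounds, let $h=2$ in (i) and $h=h_K$ in (ii), and fix $\eta\in(0,1)$. Expose the edges between $V_1$ and $V_2$. Choose a staircase $(u_i,v_i)_{i\le j}$ with core $C$ as in Lemma III.3.

The edges between $C$ and $V_3$ are independent of this choice. So Lemma IV.1 or Lemma IV.5 gives whp a set $C'\subseteq C$ with $|C\setminus C'|\le\eta\ell$, on which every nonzero vector is detected or $K$-detected, respectively.

Put $U=C'\cup\{u_1,\dots,u_j\}$, and let $x\in\mathbb R^U$ be nonzero. If $x_{u_i}\ne0$ for some $i$, then $v_i$ detects $x$ for the least such $i$. Otherwise $x\in\mathbb R^{C'}$. Hence $U$ is safe in case (i) and $K$-safe in case (ii). Finally, $|U|\ge(c(h)-O(\eta))\ell$, and $\eta$ is arbitrary.

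The statement on prescribed masses follows from Lemma II.1. ∎

Together with [4, Theorem 1.3], this measures what zero forcing loses.

**Corollary IV.10.** *Let $\ln^2n/\sqrt n\le p\le1/2$. Whp the least number of dampers that guarantees consensus of (1) for all parameters is smaller than the zero forcing number by $(\sqrt3-\sqrt2+o(1))\ell$. In particular, on almost all graphs no optimal placement is a zero forcing set.*

**Remark.**

- As $K\to\infty$ we have $\varphi_K\to1/2$, so the constant in (ii) tends to $2+\sqrt3$. For $K=2$ it is about $14.6$. As $K\to1$ we have $\ln\varphi_K\sim-(K-1)^2/4$, so it is asymptotic to $8\ln2/(K-1)^2$.
- Both upper bounds also hold for undamped nodes of any dimension $r$ in the model of [1]. Indeed, a scalar hidden mode $x$ gives the hidden mode $x\otimes e_1$ for the parameters $M\otimes I_r$ and $W\otimes I_r$. The lower bounds are claimed only for $r=1$.

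## V. Conclusion

We determined, to first order, how many nodes of a random scalar mass-spring network can be left undamped under parameter uncertainty. For $p\le1/2$ and $np\to\infty$, whp no topological condition can allow more than $(2+\sqrt3+o(1))\ell$ of them, and this number is attained (Theorem IV.9). An asymptotically optimal set consists of a core that the dampers stabilize collectively (Lemma IV.1) and a staircase that they stabilize one node at a time (Lemma III.3).

For $p=1/2$ the same structure is optimal under every fixed tolerance, with a larger core. On almost all graphs, a guarantee with few dampers is therefore impossible even when the parameters are known to within one percent of common nominal values.

Two questions remain open. One is the value of $n_u^K$ on sparse random graphs, where the union bound in Lemma IV.6 is too costly. The other is whether a nearly optimal placement can be found efficiently.
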